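# Minimax Estimation of Treatment Effect Heterogeneity in Change-Plane Models with Many Confounders

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the change-plane generalized linear model, a hyperplane in $p$ features splits patients into two subgroups with different treatment coefficients, and $d$ further covariates adjust for confounding. The consistency theorem of Wei and Kosorok keeps $p$ and $d$ fixed. We determine how fast they may grow with the sample size $n$. We assume a known exponential family with canonical link, a bounded linear predictor, treatment overlap, and bounded treatment coefficients of fixed dimension that differ by at least a fixed constant. For the lower bounds this constant must be small enough. The features and confounders are otherwise arbitrary, and no sparsity is assumed. For $2\le p\le n$, the minimax misclassification rate is $p\log(en/p)/n$, whatever $d$ is, if the outcome has infinite support. It is $\min[1,\{p\log(en/p)+d\}/n]$ if the support is finite. The subgroups and their treatment coefficients can be estimated uniformly consistently if and only if $p=o(n)$ in the first case and $p+d=o(n)$ in the second. For randomized trials with, for example, Gaussian, Poisson or gamma outcomes, and under moment and density bounds on the features, a sieve estimator computed in almost linear time is consistent whenever $p=o(n)$.

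*Some key words:* Change plane; Confounding; Exponential family; Generalized linear model; Minimax rate; Noncollapsibility; Sieve estimation; Subgroup analysis.

## 1. INTRODUCTION

An average treatment effect can hide groups of patients who respond very differently. A description of such groups is most useful when it is an explicit rule, and most credible when it has been adjusted for everything that may confound the comparison. The list of possible confounders, however, can be longer than the list of patients. This paper asks how long it may be before the groups can no longer be recovered.

We work in the model of Wei & Kosorok (2013a). The data are $n$ independent copies of $(Y,A,X,U)$, where $A\in[-1,1]^q$ codes the treatment, $X\in\mathbb R^p$ contains the features and $U\in\mathbb R^d$ the confounders. The vectors $X$ and $U$ may share components. Given the covariates, $Y$ has density $f(y\mid\eta)=\exp\{\eta y-b(\eta)\}$ with respect to a known nondegenerate measure $\nu$, where

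$$\eta=\alpha_S+\tau_S^TA+\delta^TU,\qquad S=1+1\{X\in H_0\},\qquad H_0=\{x:\omega_0^Tx\ge\gamma_0\},\tag{1}$$

and $\|\omega_0\|=1$. In their notation the individual component is $Z=(1,A)$, with coefficients $\beta_s=(\alpha_s,\tau_s)$. Our targets are the halfspace $H_0$ and the treatment coefficients $\tau_1,\tau_2$. The intercepts and $\delta$ are nuisance parameters.

Theorem 1 of Wei & Kosorok (2013a) asserts that a sieve maximum likelihood estimator is consistent for fixed $p$ and $d$, extending the Gaussian treatment in Wei & Kosorok (2013b). Rates were obtained later. For least squares in fixed dimension, Kang et al. (2022) proved the rate $1/n$ for the hyperplane and found its limit law. Mukherjee et al. (2021) obtained the rate $p\log(n/p)/n$ for growing $p$, in a model with two constant means and no regressors. Li et al. (2021) studied penalized estimation with several thresholds. Fan et al. (2017) allowed an unspecified baseline when testing for a subgroup under the identity link. Other links are harder, because omitting a covariate can bias a treatment coefficient even under randomization (Gail et al., 1984). Gao & Hastie (2021) address that difficulty using consistent estimates of nuisance functions, which need not be available when $d>n$.

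We find the minimax misclassification rate in model (1) jointly in $n$, $p$ and $d$. Under Conditions 1–3 below, with a small enough separation constant and $2\le p\le n$, it is

$$\frac{p\log(en/p)}{n}\quad(\nu\text{ has infinite support}),\qquad \min\Big\{1,\frac{p\log(en/p)+d}{n}\Big\}\quad(\nu\text{ has finite support}).\tag{2}$$

Thus, for continuous and unbounded count outcomes, the rate known without regressors survives any number of confounders, and the propensity score need not be known. For binary and binomial outcomes, uniform consistency fails once $d$ is proportional to $n$, even in a randomized trial. To our knowledge neither statement was previously known.

Our main theorem does not use the bounded cutpoint, density, linearity or continuity conditions of Wei & Kosorok (2013a). The two sets of assumptions are not nested, since we require a bounded linear predictor, treatment overlap, and a difference in the treatment coefficients themselves. Some form of the last two requirements is unavoidable when $U$ is unrestricted. Otherwise $U$ could contain the subgroup indicator, or its product with $A$, and $H_0$ would not be identified.

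Several ideas are borrowed. Extreme observations can identify parameters under selection (Chamberlain, 1986), and Wang & Miao (2024) used them to remove confounding in regression with a light-tailed additive error. Our argument for unbounded outcomes rests on the same principle. The criterion in §2·1 resembles the multiplicative structural mean equations of Robins (1994). The obstruction for finite support is related to nonidentification in discrete panel models (Chamberlain, 2010; Bonhomme, 2012). The lower bound in $p$ adapts the construction of Massart & Nédélec (2006).

## 2. METHODOLOGY

### 2·1. *Sieve estimation*

Write $|\cdot|$ for the $\ell_1$ norm on $\mathbb R^q$ and $\|\cdot\|$ for the Euclidean norm. Let $I$ be a compact interval of positive length in the interior of $\{\eta:b(\eta)<\infty\}$. The estimators use $I$ and the positive constants $B,\kappa,\Delta$ of Conditions 1–3.

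A *rule* $t=(t_1,t_2,H)$ consists of two vectors in $\mathbb R^q$ and a halfspace, possibly empty or all of $\mathbb R^p$. Put $t(x)=t_2$ on $H$ and $t(x)=t_1$ elsewhere. The true rule is $\tau=(\tau_1,\tau_2,H_0)$. A rule is *admissible* if $|t_1|,|t_2|\le B$ and $|t_1-t_2|\ge\Delta/2$. A *sieve* is a finite, data-dependent collection of halfspaces. The *full sieve* has one member for each subset of $\{X_1,\ldots,X_n\}$ that a halfspace can cut out.

When $\nu$ has finite support, we maximize the likelihood over $\alpha_1,\alpha_2,\delta$ and the admissible rules with $H$ in the full sieve. All $n$ fitted linear predictors are constrained to lie in $I$.

When $\nu$ has infinite support, we proceed as follows.

*Step 1.* Choose a real number $\lambda$ and a bounded function $\varphi$ such that

$$e^{\lambda\eta-C_0}\le E_\eta\varphi(Y)\le e^{\lambda\eta+C_0}\quad(\eta\in I),\qquad \rho:=\frac{2C_0+1+\log(2/\kappa)}{\kappa|\lambda|}\le\frac{\kappa\Delta}{6}.\tag{3}$$

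Lemma 1 in Appendix 1 shows that this is possible with $|\lambda|$ arbitrarily large and with $C_0$ depending only on $\nu$ and $I$.

*Step 2.* Take a finite $1/|\lambda|$-net $T$ of the ball $\{u:|u|\le B\}$. Among admissible rules with $t_1,t_2\in T$ and $H$ in the sieve, minimize

$$M_n(t)=\sum_{i=1}^n\varphi(Y_i)\exp\{-\lambda\,t(X_i)^TA_i\}.\tag{4}$$

In either case denote the estimator by $\hat t=(\hat t_1,\hat t_2,\hat H)$.

*Remark* 1. Criterion (4) does not involve $U$. Given $(X,U)$, an error in the treatment coefficient multiplies the expected loss by a factor exponential in $|\lambda|$. Confounding and the slack in (3) contribute only bounded factors.

### 2·2. *Asymptotic results*

We use three conditions.

*Condition* 1. The linear predictor $\eta$ lies in $I$ almost surely, and $|\tau_1|,|\tau_2|\le B$.

*Condition* 2. Almost surely, $\mathrm{pr}(u^TA\ge\kappa|u|\mid X,U)\ge\kappa$ for all $u\in\mathbb R^q$.

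*Condition* 3. The treatment coefficients satisfy $|\tau_1-\tau_2|\ge\Delta$.

Condition 2 is overlap. For two arms coded $\pm1$, it says that the propensity score lies in $[\kappa,1-\kappa]$. Several arms can be coded as the vertices of a simplex around the origin. Decreasing $\kappa$ weakens the condition, so we take $\kappa\le2^{-q}$.

Let $\mathcal P$ be the set of all models (1), including the covariate law, that satisfy Conditions 1–3. Write $P$ for the law of $X$. Since the subgroup labels are arbitrary, the misclassification loss is

$$L(H)=\min\{P(H\triangle H_0),\,1-P(H\triangle H_0)\}.$$

An estimator is *uniformly consistent* if $\sup_{\mathcal P}E\{L(\hat H)+\int|\hat t(x)-\tau(x)|\,dP(x)\}\to0$. Positive constants $c,C$ may change from line to line and depend only on $\nu,I,B,\kappa,\Delta,q$, which are fixed. A subscript indicates any further dependence.

THEOREM 1 (CONSISTENCY AND MINIMAX RATE). *Let $n,p\ge2$, $d\ge0$ and $N_n=p\log\{e\max(1,n/p)\}$. Put*

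$$r_n=\begin{cases}\min(1,N_n/n),&\nu\text{ has infinite support},\\ \min\{1,(N_n+d)/n\},&\nu\text{ has finite support}.\end{cases}$$

(i) *With the full sieve, and a fixed choice in Step 1 when the support is infinite, $\sup_{\mathcal P}EL(\hat H)\le Cr_n$.*

(ii) *There is $\Delta_0>0$, depending only on $\nu,I,B$, such that for $\Delta\le\Delta_0$ every estimator $\tilde H$ has $\sup_{\mathcal P}EL(\tilde H)\ge cr_n$. This holds even if $A$ is uniform on $\{-1,1\}^q$ and independent of $(X,U)$.*

(iii) *If $r_n\to0$, the full-sieve estimator is uniformly consistent, provided that $|\lambda|\to\infty$ slowly enough when the support is infinite. Hence, for $\Delta\le\Delta_0$, a uniformly consistent estimator exists if and only if $p=o(n)$ when the support is infinite, and if and only if $p+d=o(n)$ when it is finite.*

*Proof.* After two preliminary facts, we prove the upper bounds for each type of support and then construct two lower bounds. Throughout, $z>0$ and $n(D)$ is the number of $X_i$ in $D$.

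A halfspace $H$, together with $H_0$, cuts $\mathbb R^p$ into four *cells*. By Sauer's lemma, halfspaces split any $2n$ points in at most $\exp(CN_n)$ ways. The relative deviation inequalities for classes of sets (Boucheron et al., 2005, Theorem 5.1) therefore give, with probability at least $1-2e^{-z}$,

$$nP(D)\le2n(D)+C(N_n+z),\qquad n(D)\le2nP(D)+C(N_n+z),\tag{5}$$

simultaneously for every $H$ and every union $D$ of its cells.

Next, let $t$ be admissible and $0<\rho\le\Delta/4$. Say that $t_j$ is *close* to $\tau_k$ if $|t_j-\tau_k|<\rho$. Each $t_j$ is close to at most one $\tau_k$, and conversely. So the union of cells $D(t)=\{x:|t(x)-\tau(x)|\ge\rho\}$ contains $H\triangle H_0$ or its complement, and

$$L(H)\le P\{D(t)\}.\tag{6}$$

*Upper bound for infinite support.* Take $\rho$ from (3). Let $W=(X,U)$ and $g=\alpha_S+\delta^TU$. Conditions 1 and 2 imply $g\in I$ almost surely. For $u\in\mathbb R^q$ put $Q_W(u)=E\{\varphi(Y)e^{-\lambda u^TA}\mid W\}$. Condition on $A$, apply (3), and use Condition 2 in the direction $\lambda(\tau_S-u)$. This gives

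$$\kappa\exp(\lambda g-C_0+\kappa|\lambda||u-\tau_S|)\le Q_W(u)\le\exp(\lambda g+C_0+|\lambda||u-\tau_S|).\tag{7}$$

To each admissible $t$ with $t_1,t_2\in T$ we attach a comparison rule $t^\circ=(t_1^\circ,t_2^\circ,H_0)$. If some $t_j$ is close to $\tau_k$, set $t_k^\circ=t_j$. Otherwise let $t_k^\circ$ be a point of $T$ nearest to $\tau_k$. In both cases $|t_k^\circ-\tau_k|\le\rho$, so $t^\circ$ is admissible. Moreover, $t^\circ(x)=t(x)$ outside $D(t)$.

We claim that for $x\in D(t)$,

$$\kappa|t(x)-\tau(x)|-|t^\circ(x)-\tau(x)|\ge\kappa\rho-1/|\lambda|=\{2C_0+\log(2/\kappa)\}/|\lambda|.$$

If neither $t_j$ is close to $\tau(x)$, this follows from the definition of $T$. If one of them is close, then $t(x)$ is the other. The left side is then at least $\kappa(\Delta/2-\rho)-\rho\ge\rho$, which proves the claim. By (7), whenever $X\in D(t)$,

$$Q_W\{t(X)\}-Q_W\{t^\circ(X)\}\ge Q_W\{t^\circ(X)\}\ge c_\lambda.$$

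Given $W_1,\ldots,W_n$, the difference $M_n(t)-M_n(t^\circ)$ is thus a sum of $m=n\{D(t)\}$ independent terms, each bounded in absolute value by $C_\lambda$ and with mean at least $c_\lambda$. As $t$ varies there are at most $\mathrm{card}(T)^2\exp(CN_n)$ such sums. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-z}$ each is at least $c_\lambda m-C_\lambda\{m(N_n+z)\}^{1/2}$. Combining this with (5), with probability at least $1-3e^{-z}$,

$$M_n(t)-M_n(t^\circ)\ge c_\lambda nP\{D(t)\}-C_\lambda(N_n+z)\quad\text{for all such }t.\tag{8}$$

For any $H$ in the sieve, the rule $(\hat t_1^\circ,\hat t_2^\circ,H)$ competes in Step 2. Hence $M_n(\hat t)\le M_n(\hat t^\circ)+C_\lambda n(H\triangle H_0)$. For the full sieve we can take $n(H\triangle H_0)=0$, and integrating (8) over $z$ gives $EP\{D(\hat t)\}\le C_\lambda N_n/n$. For an arbitrary sieve $\mathcal H$, the second inequality in (5) gives instead

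$$EP\{D(\hat t)\}\le C_\lambda\Big\{N_n/n+E\min_{H\in\mathcal H}P(H\triangle H_0)\Big\}.\tag{9}$$

Part (i) now follows from (6). Since $\int|\hat t-\tau|\,dP\le\rho+2BP\{D(\hat t)\}$, letting $|\lambda|$ grow slowly proves the first assertion of (iii).

*Upper bound for finite support.* Suppose that $\xi\in\mathbb R^n$ has independent, centred coordinates bounded by $C$, and that $V$ is a fixed subspace. Hoeffding's inequality on a $1/2$-net of the unit sphere of $V$, of size at most $5^{\dim V}$, shows that with probability at least $1-e^{-z}$,

$$|v^T\xi|\le C\|v\|(\dim V+z)^{1/2}\quad(v\in V).\tag{10}$$

We use (10) a bounded number of times, each time with a union bound over the full sieve. Put $u_n=N_n+d+z$. The bounds below then hold together with probability at least $1-Ce^{-z}$.

Let $h$ be the vector of fitted minus true linear predictors, and let $\xi_i=Y_i-b'(\eta_i)$. The true predictors are feasible and $b''\ge c$ on $I$, so maximality of the likelihood gives $c\|h\|^2\le h^T\xi$. For each $H$, the vector $h$ lies in the span of the sample columns of $U$ and of $(1,A)$ multiplied by the four cell indicators. This space has dimension at most $d+4(q+1)$. Conditioning on the covariates in (10) yields $\|h\|^2\le Cu_n$.

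Now condition only on $W_1,\ldots,W_n$. Put $\bar A_i=A_i-E(A_i\mid W_i)$ and $a_i=\hat t(X_i)-\tau(X_i)$, and write $h_i=w_i+a_i^T\bar A_i$. The vector $w$ lies in the span just described, with $E(A\mid W)$ in place of $A$. The $a_i$ are bounded and constant on cells. Applying (10) to each coordinate of $\bar A$, restricted to each cell, gives

$$\Big|\sum_iw_ia_i^T\bar A_i\Big|\le C\|w\|u_n^{1/2}.$$

Condition 2, applied to $a$ and $-a$, shows that $\mathrm{var}(a^TA\mid W)\ge\kappa^3|a|^2$. Apply (10) to the entries of $\bar A_i\bar A_i^T-\mathrm{var}(A_i\mid W_i)$, with $V$ spanned by a cell indicator. On a cell with $m$ observations and $a_i=a$, the sum of $(a^T\bar A_i)^2$ is then at least $|a|^2\{\kappa^3m-C(mu_n)^{1/2}\}$. Expanding $\|h\|^2$, we obtain

$$Cu_n\ge\|h\|^2\ge\|w\|^2-C\|w\|u_n^{1/2}+c\sum_i|a_i|^2-Cu_n.$$

Hence $\sum_i|a_i|^2\le Cu_n$. Applying (5) to each cell and integrating over $z$ gives

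$$E\int|\hat t-\tau|^2\,dP\le C(N_n+d)/n.$$

Markov's inequality and (6), with $\rho=\Delta/4$, complete (i) and the first assertion of (iii).

*Lower bound in $p$.* In both lower bounds, $A$ is uniform on $\{-1,1\}^q$ and independent of $(X,U)$, and both intercepts equal the midpoint $\alpha$ of $I$. Let $e_1$ be the first coordinate vector. Take $U=0$, $\tau_1=0$ and $\tau_2=\Delta e_1$, with $\Delta_0$ small enough for Condition 1. The Kullback–Leibler divergence between the outcome laws of the two subgroups is at most $C$. We may assume $p\le n$, since extra coordinates can be set to zero.

Let $k=\lfloor p/2\rfloor$, $m=\lceil4(n/p)^{1/2}\rceil$ and $w=c_1(\log m)/n$, where $c_1\le1/25$. Give mass $w$ to each point $(j,j^2,\ldots,j^p)$, $j=1,\ldots,km$. The remaining mass, which is at least $1/2$, goes to the origin. Divide the indices into $k$ blocks of size $m$, and draw one index $j_l$ from each block, uniformly and independently. The inequality $-\prod_l(j-j_l)^2\ge0$ defines a halfspace $H_0$ containing exactly the selected support points.

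Fix all indices except $j_l$. The law of the sample has divergence at most $Cnw$ from the law in which block $l$ lies wholly in subgroup 1. This is at most $(\log m)/4$ if $c_1$ is small. By Fano's inequality, every estimator of $j_l$ errs with probability at least $3/4-\log2/\log m\ge1/4$.

Replace $\tilde H$ by its complement if it contains the origin. Then $L(\tilde H)=P(\tilde H\triangle H_0)$, and each block that is not classified perfectly contributes at least $w$. The Bayes risk is therefore at least $kw/4\ge cN_n/n$.

*Lower bound in $d$ for finite support.* Let $d\ge1$, and take $\theta,G_1,G_2$ from Lemma 2 in Appendix 2. Put $\tau_1=\theta e_1$ and $\tau_2=(\theta+\Delta)e_1$. Let $X$ be standard Gaussian, and choose $\gamma$ so that the band $J=\{0\le x_1<\gamma\}$ has probability $s=\min(1,d/n)/4$. Under hypothesis 1 let $H_0=\{x_1\ge\gamma\}$, and under hypothesis 2 let $H_0=\{x_1\ge0\}$. Thus $J$ belongs to subgroup $k$ under hypothesis $k$.

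Draw a parameter $v$ uniformly from the unit ball of $\mathbb R^{d-1}$, and set $\delta=(-v,1)$. Let $U=0$ when $X\notin J$. When $X\in J$, under hypothesis $k$ let

$$U=(R\zeta,\ g-\alpha+Rv^T\zeta),\qquad \zeta\sim N(0,I_{d-1}),\quad g\sim G_k,$$

where $\zeta$ and $g$ are drawn independently and $R$ is a large number. On the band $\alpha+\delta^TU=g$, so each value of $v$ gives a member of $\mathcal P$.

Let $m=n(J)$. Markov's inequality gives $\mathrm{pr}(m\ge d)\le1/4$. Condition on all the $X_i,A_i,Y_i,g_i,\zeta_i$, which are jointly independent of $v$. If $1\le m\le d-1$, the $\zeta_i$ in the band are almost surely linearly independent, so the vector $(v^T\zeta_i)$ has a density on $\mathbb R^m$. Translation is continuous in $L_1$. Adding $(g_i-\alpha)/R$ to the coordinates of this vector therefore changes its law by an amount that tends to zero in total variation as $R\to\infty$.

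By dominated convergence, deleting the term $g-\alpha$ from $U$ changes the mixture law of the data by at most $1/4+o(1)$ under each hypothesis. After this deletion the two laws coincide, because Lemma 2 makes the law of $(A,Y)$ in the band the same under both. For large $R$ the original mixtures are thus within $2/3$ in total variation. The losses of any $\tilde H$ under the two hypotheses sum to at least $s$, so one of the two Bayes risks is at least $s/6$.

The two lower bounds together prove (ii), and with it the necessity in (iii). □

*Remark* 2. The growth conditions in (iii) remain necessary for standard Gaussian $X$, which satisfies the distributional conditions of Wei & Kosorok (2013a). The bound in $d$ already uses this law. For the bound in $p$, keep the coefficients used there, and take $\gamma_0=0$ and $\omega_0\propto\{1,s\sigma/(p-1)^{1/2}\}$, with $s\le1/2$. Let $\sigma$ range over at least $2^{(p-1)/8}$ sign vectors at mutual Hamming distance at least $(p-1)/8$ (Tsybakov, 2009, Lemma 2.9). The resulting partitions are at least $s/(2\pi)$ apart, and each sample law has divergence at most $Cns$ from the one with $\omega_0=(1,0,\ldots,0)$. For large $p$, Fano's inequality with $s=c\min(1,p/n)$ bounds the risk below by a multiple of $s$.

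*Remark* 3. The confounders in the last construction are nearly collinear, but a loss also occurs with stratum indicators. For $X\in J$, let $U$ indicate one of $d$ equally likely strata, and draw the $\alpha+\delta_j$ independently from $G_k$. The hypotheses are indistinguishable unless two observations share a stratum, which has probability at most $n^2s^2/(2d)$. This gives the lower bound $c\min(1,d^{1/2}/n)$.

The logarithm in (2) is the price of allowing every feature distribution. It can be replaced by the logarithm of a capacity, in the sense of Giné & Koltchinskii (2006).

COROLLARY 1. *Let $\nu$ have infinite support, and assume Conditions 1–3. Suppose that, for some $\Gamma\ge2$, both subgroups have probability at least $1/\Gamma$. Suppose also that for each $r>0$ there is a set $E_r$, with $P(E_r)\le\Gamma r$, that contains $H\triangle H_0$ for every open or closed halfspace with $P(H\triangle H_0)\le r$. Then the estimator in Theorem* 1(i) *satisfies $EL(\hat H)\le Cp(\log\Gamma)/n$ for every $d$.*

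*Proof.* For $r\ge1/\Gamma$ take $E_r=\mathbb R^p$. If $P\{D(t)\}\le r<1/\Gamma$, then $D(t)$ contains neither subgroup, so it equals $H\triangle H_0$ or $H^c\triangle H_0$. Thus $P\{D(t)\}\le r$ always implies $D(t)\subset E_r$.

Consider the event $r/2<P\{D(\hat t)\}\le r$, which is empty unless $P(E_r)>r/2$. In that case $m=n(E_r)$ is within a factor of two of $nP(E_r)$, except with probability $2e^{-cnr}$. Apply (8) to these $m$ observations, whose conditional law satisfies Conditions 1–3. Except with further probability $3e^{-z}$, the event implies

$$0\ge M_n(\hat t)-M_n(\hat t^\circ)\ge cnr-C\{p\log(2e\Gamma nr/p)+z\},$$

provided $nr\ge p$. Take $z$ to be a small multiple of $nr$. The right side is then positive once $nr\ge Cp\log\Gamma$, so for such $r$ the event has probability at most $5e^{-cnr}$. Sum over dyadic $r$ and apply (6). □

For example, let $p$ be fixed, let $X$ be bounded with a bounded density, and let both subgroups have positive probability. Suppose that $P(H\triangle H_0)$ is bounded below by a multiple of $\min\{1,\|(\omega,\gamma)-(\omega_0,\gamma_0)\|\}$, where $H=\{x:\omega^Tx\ge\gamma\}$ and $\|\omega\|=1$. Then $E_r$ can be taken to be a slab around the true hyperplane. Up to sign, $(\omega_0,\gamma_0)$ is estimated at the rate $1/n$ of Kang et al. (2022), with no restriction on $d$.

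## 3. EXTENSION TO A FAST SIEVE FOR RANDOMIZED TRIALS

The full sieve can have of order $n^p$ members. Wei & Kosorok (2013a) avoid this cost with a sieve of $2^m$ directions built from $(X,Y)$ alone. Such a sieve cannot work in general when $m$ is fixed. Suppose that $A=\pm1$ is a fair coin independent of $X$, $U$ is empty, $\alpha_1=\alpha_2$ and $\tau_1=-\tau_2$. Then $Y$ is independent of $X$, so the law of the sieve does not depend on $\omega_0$. It cannot approach each of $2^m+1$ nonparallel directions.

We construct a small sieve that also uses the treatment, under two further conditions.

*Condition* 4. The treatment satisfies $E(A\mid X,U)=0$.

*Condition* 5. For a fixed $K$, we have $|\gamma_0|\le K$ and $E(u^TX)^2\le K$ for all unit vectors $u$, and $\omega_0^TX$ has a density bounded by $K$.

Condition 4 holds for a randomized treatment after centring. Condition 5 requires neither linear conditional means nor elliptical symmetry. Constants in this section may depend on $K$.

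The construction is a perceptron with a noise-corrected update, an idea due to Bylander (1994) and Blum et al. (1998). Fix $\varepsilon\in(0,1)$ and write $\tilde X=(X,1)$.

*Step A.* Choose a bounded $\psi$ with $|E_\eta\psi(Y)-\eta|\le\varepsilon$ on $I$, and a finite $\varepsilon$-net of $\{u:|u|\le B\}$.

*Step B.* For each pair $(t_1,t_2)$ in the net, start from $v_1=0$. For $i=1,\ldots,n$, put $H_i=\{x:v_i^T(x,1)\ge0\}$, $s_i=1+1\{X_i\in H_i\}$ and

$$F_i=\{\psi(Y_i)-t_{s_i}^TA_i\}(t_2-t_1)^TA_i,\qquad v_{i+1}=\Pi\{v_i+(np)^{-1/2}F_i\tilde X_i\},$$

where $\Pi$ is the projection onto the Euclidean ball of radius $1+K$.

*Step C.* Draw an independent index $i^*$ uniformly from $\{1,\ldots,n\}$. The sieve consists of the halfspaces $H_{i^*}$, one for each pair.

THEOREM 2 (CONSISTENCY OF THE FAST SIEVE). *Suppose that the support of $\nu$ has a finite accumulation point or contains all large integers. Let $p=o(n)$, let $d$ be arbitrary, and let $m_n\to\infty$. Then $\varepsilon$ and $\lambda$ can be chosen, depending on $n$, so that the minimizer of (4) over this sieve is uniformly consistent under Conditions 1–5. For large $n$ the sieve has at most $m_n$ members, and the estimator requires $O(m_nnp)$ arithmetic operations and function evaluations.*

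The hypothesis on $\nu$ covers the Gaussian, gamma, inverse Gaussian, Poisson and negative binomial families. By Remark 2, $p=o(n)$ cannot be weakened when $K\ge1$ and $\Delta\le\Delta_0$.

*Proof.* Step A is possible by Lemma 1. Consider a pair with $|t_k-\tau_k|\le\varepsilon$ for $k=1,2$. By Condition 4 the baseline $g$ drops out of the conditional mean of $F_i$, leaving

$$\big|E(F_i\mid W_i,v_i)-w(W_i)\{1_{H_0}(X_i)-1_{H_i}(X_i)\}\big|\le C\varepsilon,$$

where $w(W)=E[\{(\tau_2-\tau_1)^TA\}^2\mid W]\ge\kappa^3\Delta^2$. Let $v_0=(\omega_0,-\gamma_0)$. Checking signs shows that

$$\{1_{H_0}(x)-1_{H_i}(x)\}(v_0-v_i)^T(x,1)\ge1_{H_i\triangle H_0}(x)\,|\omega_0^Tx-\gamma_0|.$$

Write $\ell_i=E\int_{H_i\triangle H_0}|\omega_0^Tx-\gamma_0|\,dP(x)$. Condition 5 gives $E|(v_0-v_i)^T\tilde X_i|\le C$ and $E\|\tilde X_i\|^2\le Cp$. Also $|F_i|\le C_\varepsilon$, and $\Pi$ does not increase the distance to $v_0$. Therefore

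$$E\|v_{i+1}-v_0\|^2\le E\|v_i-v_0\|^2-2(np)^{-1/2}(c\ell_i-C\varepsilon)+C_\varepsilon/n.$$

Summing over $i$ gives $n^{-1}\sum_i\ell_i\le C\varepsilon+C_\varepsilon(p/n)^{1/2}$. For every $a>0$, the density bound gives $EP(H_i\triangle H_0)\le2Ka+\ell_i/a$. Averaging over $i$ and optimizing $a$,

$$EP(H_{i^*}\triangle H_0)\le C\varepsilon^{1/2}+C_\varepsilon(p/n)^{1/4}.$$

Insert this in (9). For fixed $\lambda$ and $\varepsilon$, the supremum of $E\{L(\hat H)+\int|\hat t-\tau|\,dP\}$ under Conditions 1–5 has upper limit at most $\rho+C_\lambda\varepsilon^{1/2}$. For each integer $k$, choose first $\lambda$ and then $\varepsilon$ to make this bound less than $1/k$. The sieve then has at most $C_k$ members, and the computation costs at most $C_knp$. Letting $k$ grow slowly enough with $n$ proves all the assertions. □

## 4. DISCUSSION

Under a bounded linear predictor, overlap and a small fixed separation constant, the support of the outcome decides whether the number of confounders affects the minimax rate. Boundedness of the outcome is not what matters. A continuous outcome on a bounded interval tolerates any number of confounders, whereas a binomial outcome with a fixed number of trials does not.

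The results concern rates, and we make no claim about performance at moderate sample sizes. For infinite support the constants can grow very quickly as $\Delta$ or $\kappa$ decreases, and the method relies on a correctly specified family. In that case we prove consistency of the treatment coefficients but no polynomial rate for them.

We have not obtained a fast sieve for observational data or for finite support, nor shown that the sieve of §3 attains the rate (2). The corresponding question for censored survival times also remains open.

## APPENDIX 1

LEMMA 1. (i) *If the support of $\nu$ has a finite accumulation point or contains all large integers, then the functions $\eta\mapsto E_\eta\varphi(Y)$, with $\varphi$ bounded and measurable, are dense in $C(I)$.*

(ii) *If the support is infinite, there is $C_0=C_0(\nu,I)$ such that, for some values of $\lambda$ with arbitrarily large modulus, a bounded $\varphi$ satisfies $e^{\lambda\eta-C_0}\le E_\eta\varphi(Y)\le e^{\lambda\eta+C_0}$ on $I$.*

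*Proof.* (i) Let a finite signed measure $\mu$ on $I$ annihilate all these functions. By Fubini's theorem, the entire function $F(y)=\int e^{\eta y-b(\eta)}d\mu(\eta)$ vanishes $\nu$-almost everywhere, and hence on the support. If the support has an accumulation point, $F$ vanishes identically. In either case $F(k)=0$ for all integers $k$ from some $k_0$ onwards.

The measure $e^{k_0\eta-b(\eta)}d\mu(\eta)$ thus annihilates all polynomials in $e^\eta$. Weierstrass's theorem gives $\mu=0$, and density follows from the Hahn–Banach theorem.

(ii) A bounded infinite support has an accumulation point. For any $\lambda$, part (i) then lets us approximate $e^{\lambda\eta}$ to within half its minimum on $I$, so $C_0=\log2$ suffices.

If the support is unbounded, let $\lambda$ be any support point and put

$$\varphi(y)=1\{|y-\lambda|\le1\}/\nu([\lambda-1,\lambda+1]).$$

The denominator is positive and finite. Now $E_\eta\varphi(Y)$ is $e^{\lambda\eta-b(\eta)}$ times an average of $e^{\eta(y-\lambda)}$ over $|y-\lambda|\le1$. Hence $C_0=\max_I\{|b(\eta)|+|\eta|\}$ suffices. □

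## APPENDIX 2

LEMMA 2. *Let $\nu$ have finite support. Let $\alpha$ be the midpoint of $I$, and let $\ell$ be the smaller of $B$ and one quarter of the length of $I$. There are $\theta,\Delta_0\in(0,\ell/2)$ such that, for every $\Delta\in(0,\Delta_0]$, some probability measures $G_1,G_2$ on $[\alpha-\ell,\alpha+\ell]$ satisfy*

$$\int f(y\mid g+a\theta)\,dG_1(g)=\int f\{y\mid g+a(\theta+\Delta)\}\,dG_2(g)$$

*for $a=\pm1$ and every $y$ in the support.*

*Proof.* Let the support be $\{y_0,\ldots,y_m\}$ and put $Q(z)=\sum_{j=0}^m\nu(\{y_j\})e^{zy_j}$, so that $f(y\mid\eta)=e^{\eta y}/Q(\eta)$. The complex zeros of $Q$ form a countable set. Choose $\theta\in(0,\ell/2)$ so that no two of them differ by $2\theta$. We first show that the $2m+1$ functions

$$1,\qquad f(y_j\mid g-\theta),\qquad f(y_j\mid g+\theta)\qquad(j=1,\ldots,m)\tag{A1}$$

are linearly independent on $[\alpha-\ell,\alpha+\ell]$.

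A linear relation among them extends to an identity $a_0+R_1(z)=R_2(z+2\theta)$ of meromorphic functions. Here $R_k=P_k/Q$, and each $P_k$ is a linear combination of $e^{zy_1},\ldots,e^{zy_m}$. A pole of $R_1$ at $z$ would force $Q(z)=Q(z+2\theta)=0$. So $R_1$ is entire.

For real $x$ and $u$ we have $|P_1(x+iu)|\le C'Q(x)$, where $C'$ depends on $P_1$. We also have $|Q(x+iu)|\ge Q(x)/2$ in two situations. One is when $|x|$ is large, since a single term of $Q$ then dominates. The other is when $\cos(uy_j)\ge1/2$ for all $j$, as taking real parts shows. By Dirichlet's simultaneous approximation theorem, this happens for arbitrarily large $u$, and then also for $-u$.

Thus $|R_1|\le2C'$ on the boundaries of a sequence of rectangles exhausting the plane. By the maximum principle and Liouville's theorem, $R_1$ is constant. Since $P_1$ has no term in $e^{zy_0}$, that constant is zero, and so are all coefficients of $P_1$. Then $R_2$ is constant, so likewise $P_2=0$ and $a_0=0$. This proves independence.

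There are consequently $2m+1$ points of the interval at which the vectors (A1) form the columns of an invertible matrix $\Phi(\theta)$. Let $G_1$ put equal weights $w$ on these points, and let $G_2$ have weights $\Phi(\theta+\Delta)^{-1}\Phi(\theta)w$. By continuity, these weights are well defined and positive for all small $\Delta$. The first row of $\Phi$ shows that they sum to one. The other rows give the required equalities for $y_1,\ldots,y_m$, and the equality for $y_0$ follows because each law has total mass one. □

*Remark* 4. For logistic regression the gap need not be small. Given $0<\theta<\theta'$, let $G_1$ be the point mass at zero and $G_2$ the uniform law on $\pm a$, where $a$ solves $\tanh(\theta/2)=\sinh\theta'/(\cosh a+\cosh\theta')$. The two mixtures agree in both arms. The lower bound in $d$ therefore holds with $\Delta=\theta'-\theta$ whenever $B\ge\theta'$ and $I\supset[-a-\theta',a+\theta']$.
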